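# Polynomial Identification and Recognition of Substitutable Context-free Languages from Compressed Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

The shortest sentence of a context-free language can be exponentially longer than its grammar. For this reason the data needed to learn a substitutable language cannot be bounded by a polynomial in the size of the grammar. We ask whether the sentences need to be written out at all, and show that they do not. When positive examples are given as straight-line programs, the substitutable context-free languages are identifiable in polynomial time, with characteristic sets whose compressed size is cubic in the size of the grammar. We also show that the least string congruent to a compressed substring of the language is itself compressible, and can be computed in time polynomial in the compressed size and in the size and thickness of the grammar. Every substitutable context-free language therefore has a polynomial compressed membership problem, a problem which can be PSPACE-complete for deterministic context-free languages.

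**Keywords:** grammatical inference, context-free languages, positive data only, straight-line programs, syntactic monoid

## 1. Introduction

A language is substitutable if two strings that occur in one common context are interchangeable in all contexts. Clark and Eyraud (2007) showed that context-free languages with this property can be learned from positive data. Their algorithm, SGL, has a characteristic set of polynomial cardinality. They point out that its size cannot be polynomial, since a grammar of size $O(n)$ can have $a^{2^n}$ as its only sentence, and they leave this difficulty unresolved. Later work has dealt with it by allowing the bound to depend on a second parameter, such as the *thickness* of the grammar, which may be exponential.

The troublesome sentence has a very short description, however, and so has every sentence in their characteristic set. This suggests a question that does not appear to have been studied: *can substitutability be exploited directly on compressed strings?*

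There are reasons for doubt. SGL creates a node for every substring of the sample, and a compressed sentence may have exponentially many. The way a sentence is compressed need have nothing to do with its syntax. Moreover, even when the grammar is fixed and deterministic, deciding whether a compressed string is a sentence can be PSPACE-complete (Lohrey, 2006).

We give a positive answer in two directions. First, we show that a learner need only cut a sentence at the few places where it begins or ceases to differ from another sentence. This yields polynomial identification from compressed data with no thickness parameter (Theorem 5). Secondly, we show that one can compute in the syntactic monoid without decompressing: the least string congruent to a compressed string can be found in polynomial time (Theorem 10). Here the bound does depend on the thickness, and we show that it must unless P = NP.

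## 2. Definitions

We write $\lambda$ for the empty string and $\prec$ for the length-lexicographic order on $\Sigma^*$. "Least" always refers to this order. The *positions* of a string $x$ are $0,\dots,|x|$, and $x[i:j]$ is the substring between positions $i$ and $j$. Prefixes and suffixes are written $x[:j]$ and $x[i:]$. The string $vu$ is a *rotation* of $uv$.

The elements of a language $L\subseteq\Sigma^+$ are its *sentences*, and $Sub(L)$ is the set of their nonempty substrings. A *context* of $x$ is a pair $(l,r)$ with $lxr\in L$, and its length is $|lr|$. Two strings are *congruent*, written $x\equiv y$, if they have the same contexts.

**Definition 1 (Substitutable language)** *A language is substitutable if any two nonempty strings with a common context are congruent.*

Throughout, $L$ is a nonempty substitutable language generated by a grammar $G=\langle\Sigma,V,P,S\rangle$ in Chomsky normal form with no useless symbols. We put $n=|P|$, so that $|V|,|\Sigma|\le n$. Let $L(\gamma)$ be the set of strings derived from $\gamma$, and $w(\gamma)$ its least element. Each non-terminal $A$ has a production $A\to\gamma$ with $w(A)=w(\gamma)$. The *thickness* is $\tau=\max_A|w(A)|$. Conversion to Chomsky normal form increases size and thickness only polynomially.

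For each $A$ we fix strings $l_A,r_A$ with $S\overset{*}{\Rightarrow}l_AAr_A$, by taking a shortest path from $S$ to $A$ and using least strings on either side. Thus $l_S=r_S=\lambda$, and $l_Ar_A$ is a concatenation of fewer than $n$ strings $w(B)$. All strings of $L(A)$ have the context $(l_A,r_A)$, and so are congruent to $w(A)$.

**Lemma 2** *Select $k\ge1$ occurrences of letters in a sentence. The stretches before, between and after them can be replaced by concatenations of strings $w(B)$, at most $2kn$ in all, so that empty stretches stay empty and the result is a sentence.*

**Proof** In a derivation tree, the ancestors of the selected letters form $2k-1$ unbranched paths. Cut out repetitions of a non-terminal on each path, and replace each subtree hanging from a path by one with least yield. ■

We also need the standard grammar for cyclic shifts (see Maslov, 1973). Let $\#$ be a new letter. The grammar $G^\circ$ has start symbol $S^\circ$, the productions of $G$, and the following further productions:

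- $\bar S\to\#$, and $S^\circ\to A\bar A$ for every $A\in V$;
- $\bar B\to C\bar A$ and $\bar C\to\bar AB$ for every production $A\to BC$.

Then $\bar A$ derives the strings $r\#l$ with $S\overset{*}{\Rightarrow}lAr$, and $G^\circ$ generates
$$L^\circ=\{xr\#l: x\neq\lambda,\ lxr\in L\}.$$
Erasing $\#$ gives all rotations of sentences. This construction applies to any grammar in Chomsky normal form.

### 2.1 Compressed Strings

A *straight-line program*, or simply a *program*, is an acyclic grammar in Chomsky normal form with one production for each non-terminal. Its size is its number of productions. A program of size $m$ generates a single string, of length at most $2^m$. We allow a trivial program for $\lambda$. We use the following known facts.

- **(F1)** Given programs, one can compute in polynomial time the lengths of their strings, programs for concatenations and substrings, and the lengths of longest common prefixes and suffixes. Hence equality and $\prec$ can be tested in polynomial time (Plandowski, 1994; Lohrey, 2012).
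- **(F2)** A program that may also use productions $X\to Y[i:j]$, with $i,j$ in binary, can be converted into an ordinary program in polynomial time (Hagenah, 2000).
- **(F3)** From a program for $x$ one can compute in polynomial time a program for $x$ whose size is polynomial in that of the smallest one. This follows from Theorem 2 of I (2017).
- **(F4)** From any context-free grammar one can compute in polynomial time a program for its least nonempty string, if there is one.

For (F4), pass to Chomsky normal form and compute the numbers $|w(A)|$. Then, in increasing order of these numbers, use (F1) to choose for each $A$ a production with $w(\gamma)=w(A)$. In particular, the strings $w(A)$ of $G$ are all described by a single set of at most $n$ productions.

### 2.2 Learning

Our criterion is that of de la Higuera (1997), in the form used by Clark and Eyraud, with samples measured by their compressed size.

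**Definition 3 (Polynomial identification from compressed data)** *An algorithm polynomially identifies a class of grammars from compressed data if there are polynomials $p,q$ with the following properties.*

1. *Given programs of total size $m$ for a set of strings $D$, it returns a grammar in time $p(m)$.*
2. *Every grammar of size $n$ in the class, with language $L$, has a characteristic set $CS\subseteq L$ admitting programs of total size at most $q(n)$. Whenever $CS\subseteq D\subseteq L$, the returned grammar generates $L$, whichever programs are used to present $D$.*

The last clause prevents a teacher from passing derivation trees to the learner through the choice of programs.

## 3. Algorithm

The algorithm retains only a few positions in each sentence of the sample $D$.

**Definition 4 (Marks)** *Let $s,s'\in D$ have longest common prefix of length $p$ and longest common suffix of length $q$. Then $p$ and $|s|-q$ are marks of $s$. If $|s'|<|s|$, then $p+|s|-|s'|$ is also a mark of $s$. An occurrence $s[i:j]$ is marked if $i<j$ are marks of $s$, and a string is marked if it has a marked occurrence.*

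Taking $s'=s$ shows that both ends of $s$ are marks. We call a marked occurrence *deletable* if removing it from its sentence leaves a sentence of $D$.

### 3.1 Constructing the Grammar

We first build a grammar $H$ that resembles SGL restricted to marked strings. It has a non-terminal $\langle u\rangle$ for each marked string $u$, and the following productions:

1. $\langle u\rangle\to u$, implemented by a program for $u$;
2. $\langle uv\rangle\to\langle u\rangle\langle v\rangle$, whenever $u$, $v$ and $uv$ are marked;
3. $\langle u\rangle\to\langle v\rangle$, whenever $u$ and $v$ have marked occurrences in the same context.

Let $L_0$ be the set of strings derived from the non-terminals $\langle s\rangle$ with $s\in D$.

When one sentence arises from another by an insertion, the place of the insertion may be ambiguous, and the inserted string is then known only up to rotation. We treat this case separately. Let $N$ consist of all rotations of strings derived from the non-terminals $\langle x\rangle$ for which $x$ has a deletable occurrence. An *insertion* is either of the following operations on a letter $a$:

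- replacing $a$ by $ax$, where $x\in N$ begins with a letter $b$ such that $ab\in Sub(D)$;
- replacing $a$ by $xa$, where $x\in N$ ends with a letter $b$ such that $ba\in Sub(D)$.

The hypothesis $\hat G$ generates the closure of $L_0$ under insertions.

**Algorithm 1**

1. Compute the marks and the grammar $H$, with a start symbol for $L_0$.
2. Use the cyclic shift construction to obtain a grammar for $N$. For each letter $b$, construct grammars for $N\cap b\Sigma^*$ and $N\cap\Sigma^*b$, with start symbols $F_b$ and $F'_b$.
3. In all these grammars, replace each terminal $a$ by a new non-terminal $T_a$.
4. Add the productions $T_a\to a$. Add $T_a\to T_aF_b$ when $ab\in Sub(D)$, and $T_a\to F'_bT_a$ when $ba\in Sub(D)$.
5. Output the union $\hat G$ of these grammars, with the start symbol of $H$.

### 3.2 Example

**Example 1** *Let $t$ be exponentially large and $D=\{c,\ a^tcb^t,\ a^{2t}cb^{2t}\}$. Comparing the last two sentences marks both ends of $c$ in the second. Hence $\langle c\rangle\Rightarrow\langle a^tcb^t\rangle\overset{*}{\Rightarrow}a^t\langle c\rangle b^t$. The hypothesis generates $\{a^{it}cb^{it}:i\ge0\}$, and from programs of size $O(\log t)$ it is found in time polynomial in $\log t$.*

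### 3.3 Polynomial Time

If $D$ has $k$ sentences, each has at most $3k$ marks, so there are $O(k^3)$ marked occurrences. By (F1), the marks, the productions of $H$ and the deletable occurrences can be found in polynomial time. The two-letter substrings are read off from the first and last letters generated by the non-terminals of the programs. The remaining steps are standard polynomial constructions on grammars.

## 4. Proof

Our first result is the following.

**Theorem 5** *Algorithm 1 polynomially identifies the substitutable context-free languages from compressed data. There is a characteristic set of $O(n+|\Sigma|^2)$ sentences, each having a program of size $O(n)$.*

We prove the two inclusions between the hypothesis and the target separately.

### 4.1 Proof that the Hypothesis is Contained in the Target

Call a nonempty string $x$ *neutral* if $lr\in L$ and $lxr\in L$ for some $l,r$.

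**Lemma 6** *Rotations of neutral strings are neutral. If a neutral string $x$ begins with $b$ and $ab\in Sub(L)$, then $ax\equiv a$. If it ends with $b$ and $ba\in Sub(L)$, then $xa\equiv a$.*

**Proof** Since $lr\ne\lambda$, substitutability gives $lx\equiv l$ or $xr\equiv r$. In either case $lxxr\in L$. If $x=x_1x_2$, the pair $(lx_1,x_2r)$ now shows that $x_2x_1$ is neutral.

If $x=bx'$, then $b$ and $xb$ share the context $(l,x'r)$, so $xb\equiv b$. From a sentence $l'abr'$ we therefore obtain the sentence $l'axbr'$, and so $ax\equiv a$. The last claim is symmetric. ■

**Lemma 7** *If $D\subseteq L$, then every string generated by $\hat G$ is in $L$.*

**Proof** By induction on derivations in $H$, every string derived from $\langle u\rangle$ is congruent to $u$. Hence $L_0\subseteq L$, and by Lemma 6 every string of $N$ is neutral. By the same lemma, insertions preserve congruence classes. ■

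### 4.2 Proof that the Hypothesis Contains the Target

The ends of a constituent need not be marks, because all strings of $L(A)$ may begin or end alike. We first remove these common parts.

#### 4.2.1 Trimming the Grammar

Any nonempty set of strings can be written $\alpha K\beta$, where $\alpha$ is its longest common prefix and $\beta$ is the longest common suffix of what remains. We call $K$ its *core*. If $\lambda\notin K$, then $K$ contains two strings with different first letters, and two with different last letters.

For $Z\subseteq V$, let $G_Z$ be obtained from $G$ by replacing the productions of each $A\in Z$ by $A\to w(A)$. Write $L_Z(\gamma)$ for the strings derived from $\gamma$ in $G_Z$. By induction on $|w(A)|$, we have $w(A)\in L_Z(A)$ for all $A$. Consequently the sets $L_Z(\gamma)$ can only shrink as $Z$ grows.

Start with $Z=\emptyset$. While there is some $A\notin Z$ for which the core of $L_Z(A)$ contains $\lambda$, record the corresponding prefix and suffix as $\alpha_A,\beta_A$, and add $A$ to $Z$. For such an $A$ we have $w(A)=\alpha_A\beta_A$.

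From now on $Z$ is the final set. For $A\notin Z$ write $L_Z(A)=\alpha_AK_A\beta_A$, where $K_A$ is the core, and define $k_A$ by $w(A)=\alpha_Ak_A\beta_A$. By construction $\lambda\notin K_A$.

Consider any production $A\to\gamma$ of $G$. We have $L_Z(\gamma)\subseteq\alpha_A\Sigma^*\beta_A$; for $A\in Z$, this is because the inclusion held just before $A$ was added. Let $B_1,\dots,B_t$, with $t\le2$, be the occurrences in $\gamma$ of non-terminals outside $Z$. If $t\geq1$, a common prefix of $L_Z(\gamma)$ cannot extend into $K_{B_1}$, nor a common suffix into $K_{B_t}$. Therefore, for every $t$, there are strings $y_0,\dots,y_t$ such that
$$L_Z(\gamma)=\alpha_AX\beta_A,\qquad X=y_0K_{B_1}y_1\cdots K_{B_t}y_t. \tag{1}$$
If $A\notin Z$, then $K_A$ is the union of the sets $X$ over the productions of $A$.

#### 4.2.2 Construction of the Characteristic Set

For $A\notin Z$ choose a set $W_A\subseteq K_A$ of at most three strings that contains $k_A$ and exhibits two different first letters and two different last letters.

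We can make this choice so that, for $x\in W_A$, the string $\alpha_Ax\beta_A$ is a concatenation of $O(n)$ letters and strings $w(B)$. To see this, take a derivation in $G_Z$ whose core string begins with a desired letter $b$. Descend from the root into $B_1$ for as long as $y_0=\lambda$ in (1). The path ends at a production whose $y_0$ begins with $b$. Removing repeated non-terminals from the path, and giving all other subtrees their least yields, preserves this first letter. Last letters are treated symmetrically.

The set $CS$ consists of:

- **(a)** $l_Aw(A)r_A$ for every $A$, and $l_A\alpha_Ax\beta_Ar_A$ for every $A\notin Z$ and $x\in W_A$;
- **(b)** $l_A\alpha_A\,y_0x_1y_1\cdots x_ty_t\,\beta_Ar_A$ for every production, written as in (1), and all choices of $x_i\in W_{B_i}$;
- **(c)** for each two-letter string in $Sub(L)$, one sentence containing it, obtained from Lemma 2.

There are $O(n+|\Sigma|^2)$ sentences. Each is a concatenation of $O(n)$ letters and strings $w(B)$, and so has a program of size $O(n)$.

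#### 4.2.3 Convergence

Assume that $CS\subseteq D\subseteq L$.

**Lemma 8** *We have $L_Z(S)\subseteq L_0$. Moreover, for every production $A\to\gamma$ of $G$ with $A\in Z$, the set $X$ of (1) satisfies $X\setminus\{\lambda\}\subseteq N$.*

**Proof** In a sentence of type (b), both ends of each $x_i$ are marks. Indeed, $CS$ contains the sentences in which $x_i$ is replaced by a string with a different first letter, or a different last letter. For $A\notin Z$, comparison with the sentences of type (a) shows in the same way that the occurrence between $l_A\alpha_A$ and $\beta_Ar_A$ is marked, in the sentences of both types (a) and (b).

In particular $H$ contains $\langle x_i\rangle\to\langle k_{B_i}\rangle$. For each production of a non-terminal $A\notin Z$ we therefore obtain
$$\langle k_A\rangle\Rightarrow\langle y_0x_1\cdots x_ty_t\rangle\overset{*}{\Rightarrow}y_0\langle k_{B_1}\rangle y_1\cdots\langle k_{B_t}\rangle y_t.$$
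By induction on derivations in $G_Z$, the non-terminal $\langle k_A\rangle$ derives all of $K_A$. If $S\notin Z$, then $\langle w(S)\rangle\overset{*}{\Rightarrow}\alpha_S\langle k_S\rangle\beta_S$, which proves the first claim. If $S\in Z$, it holds because $w(S)\in D$.

Now let $A\in Z$ and $X\neq\{\lambda\}$. Put $l=l_A\alpha_A$ and $r=\beta_Ar_A$, so that $lr\in D$. Take a sentence $lxr$ of type (b) for this production. If $t\ge1$, choose $x_1$ so that $y_0$ followed by the first letter of $x_1$ is not a prefix of $r$.

Let $u$ be the longest common prefix of $xr$ and $r$, and write $r=ur'$. Then $xu=ux'$ for a rotation $x'$ of $x$. Comparing $lxr=lux'r'$ with $lr=lur'$ shows that this occurrence of $x'$ is marked and deletable. If $t=0$, we are done.

If $t\geq1$, our choice of $x_1$ gives $y_0=uy_0'$ for some $y_0'$. Hence $x'=y_0'x_1\cdots x_ty_tu$, and the ends of each $x_i$ are marks. So $\langle x'\rangle$ derives all of $y_0'K_{B_1}\cdots K_{B_t}y_tu$, and the rotations of these strings include $X$. ■

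**Lemma 9** *Every string of $L(A)$ can be obtained by insertions from a string of $L_Z(A)$.*

**Proof** We use induction on a derivation that begins with $A\to\gamma$. By the induction hypothesis, the string is obtained by insertions from some $\alpha_Ax\beta_A\in L_Z(\gamma)$. If $A\notin Z$ or $x=\lambda$, the latter string is in $L_Z(A)$.

Otherwise $x\in N$, by Lemma 8. Since $\alpha_A\beta_A=w(A)$ is nonempty, one of its letters is adjacent to $x$. The two-letter string across that boundary is in $Sub(D)$, by (c). Thus one insertion turns $w(A)$ into $\alpha_Ax\beta_A$. ■

Taking $A=S$ shows that $\hat G$ generates all of $L$. With Lemma 7 and Section 3.3, this proves Theorem 5.

To obtain a sequence of hypotheses that stabilises on an infinite presentation, recompute the hypothesis at step $t$ only if it fails to generate some sentence of length at most $t$ seen so far. This test takes polynomial time. By Lemma 7 every incorrect hypothesis eventually fails it, and a correct one never does.

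## 5. Reduction of Compressed Strings

Clark and Eyraud also represent a substitutable language by a reduction system, which rewrites strings into smaller congruent ones. The furthest that such a system can take a string $x\in Sub(L)$ is its *normal form* $\mathrm{nf}(x)$, the least nonempty string congruent to it. Our second result is that this can be computed on compressed strings.

**Theorem 10** *Given a grammar $G$ for a substitutable language $L$, and a program of size $m$ for a nonempty string $x$, one can decide whether $x\in L$ and whether $x\in Sub(L)$. In the latter case one can compute a program for $\mathrm{nf}(x)$. The time required is polynomial in $n$, $\tau$ and $m$.*

**Example 2** *The grammar $S\to aaSe\mid bT$, $T\to cTe\mid d$ generates the substitutable language $\{a^{2i}bc^jde^{i+j}:i,j\ge0\}$. The strings $a^{2k}$ and $b$ are their own normal forms, but $\mathrm{nf}(a^{2k}b)=bc^k$.*

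Thus appending one letter may change the whole of a normal form. If we normalise each non-terminal of a program in turn, the size of the description may be multiplied at every step. The main task is to show that normal forms nevertheless have small programs, so that (F3) can undo this growth.

### 5.1 Definitions

In this section $O(\cdot)$ hides factors polynomial in $n$ and $\tau$.

We put $\mathrm{nf}(\lambda)=\lambda$. A string is *normal* if it is its own normal form. Substrings of normal strings are normal. The *norm* of $x$ is $\|x\|=|\mathrm{nf}(x)|$.

For positions $p,q$ of a string in $Sub(L)$, let $d(p,q)$ be the norm of the substring between them. We call the positions *$t$-close* if $d(p,q)\le t$. Within a normal string, $d(p,q)=|p-q|$. Replacing a substring that lies between $p$ and $q$ by a congruent nonempty one does not change $d(p,q)$. The positions *of* a substring include its two ends, and the positions *inside* it do not.

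A *phrase* is a string derived from a non-terminal of $G^\circ$ other than $S^\circ$. A phrase without $\#$ lies in some $L(A)$, and so has norm at most $\tau$.

The *least context* of $x\in Sub(L)$ is the context $(l,r)$ for which $r\#l$ is least. It has minimum length, and both $l$ and $r$ are normal.

We fix the constants $\kappa=3n\tau$, $\mu=2\kappa^2$ and $\delta=2\mu\tau$.

### 5.2 Distances within a Sentence

**Lemma 11** *Every $x\in Sub(L)$ has a context of length at most $\kappa\|x\|$. If $x$ has a context of length $t$, then $\|x\|\le\kappa(t+1)$. For any three positions of a string in $Sub(L)$,*
$$d(p,s)\le\mu\,(d(p,q)+d(q,s)).$$

**Proof** For the first claim, apply Lemma 2 to the letters of $\mathrm{nf}(x)$ in a sentence. For the second, apply it to the letters of the context and one letter of $x$. This gives a nonempty string of length at most $\kappa(t+1)$ in the same context.

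The third claim is clear when $q$ lies between $p$ and $s$, or when $p=s$. Otherwise suppose by symmetry that $q\le p<s$. Let $x$ run from $q$ to $p$, and $y$ from $p$ to $s$. By the first claim, applied to $xy$, the string $y$ has a context of length at most $\kappa\|xy\|+\|x\|$. The second claim now gives the bound. ■

We use this inequality freely: a fixed number of steps between $O(1)$-close positions joins $O(1)$-close positions.

Let $g$ be a nonempty normal substring of a string, and $p$ a position of $g$. We say that $p$ *exits $g$ at $q$* if $q$ is not inside $g$, and there is a position $p'$ of $g$ with $|p-p'|\le\tau$ such that the substring between $p'$ and $q$ is a phrase. In that case $p$ and $q$ are $\delta$-close.

**Lemma 12** *Let $g$ be a nonempty normal substring of $y\in Sub(L)$. Every position of $g$ either exits $g$ at a position of $y$, or is $O(\|y\|)$-close to the start of $y$. If $y\in L$, the first alternative always holds.*

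**Proof** Suppose first that $y\in L$, and fix a derivation tree. Take a letter of $g$ next to the given position, and the largest constituent that contains this letter and lies within $g$. It is a normal phrase, so its length is at most $\tau$. If it is the root, it provides the exit. Otherwise its parent does, since the parent shares one of its ends and extends beyond $g$.

In general, put $y$ in a context of length at most $\kappa\|y\|$. Every position of this context is $O(\|y\|)$-close to the start of $y$, and the claim follows from the first case. ■

**Lemma 13** *Let $(l,r)$ be the least context of $y$.*

1. *If a substring of $lyr$ contains this occurrence of $y$ and is congruent to some $w(A)$, then at most $n\tau$ letters lie outside it.*
2. *Every position of $lyr$ is $O(1)$-close to a position of $y$.*

**Proof** The first claim holds because replacing the letters outside the substring by $(l_A,r_A)$ gives another context of $y$.

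For the second, consider the smallest constituent containing $y$. At most $n\tau$ letters precede it. Either it is $y$ itself, or its left child ends inside $y$. So the start of the sentence is $O(1)$-close to a position of $y$.

A position $p$ of $l$ exits $l$ at the start of the sentence, at a position of $y$, or to the right of $y$. The first two cases are now settled. In the third the phrase contains $y$, so $p$ is at most $n\tau+\tau$ letters from the start. The argument for $r$ is symmetric. ■

The next lemma says that replacing a string by its normal form creates no essentially new closeness.

**Lemma 14** *There is a constant $\delta'=O(1)$, with $\delta'\ge2\mu\delta$, that has the following property. Let $xy\in Sub(L)$ with $y\ne\lambda$, and let $z=\mathrm{nf}(y)$. If the start of $xz$ is $\delta$-close to a position of $z$, then the start of $xy$ is $\delta'$-close to a position of $y$. The same holds with left and right exchanged.*

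**Proof** We may assume that $x$ is nonempty and normal. Let $s$ be the given position of $z$, and apply Lemma 12 to $x$ within the prefix of $xz$ that ends at $s$. Since the start is $\delta$-close to $s$, it follows that every position of $x$ is $O(1)$-close to a position of $z$ at or before $s$.

Let $R=O(1)$ be a constant to be chosen. If fewer than $R$ letters follow $s$, then $\|xy\|\le\delta+R$, and the end of $y$ will do. Otherwise put $s'=s+R$, and let $(l,r)$ be the least context of $xz$, which is also that of $xy$.

In $lxzr$, the position $s'$ exits $z$ at a position $q$ of $l$, $x$ or $r$. Regard $q$ also as a position of $lxyr$. By Lemma 13, it is $O(1)$-close there to a position $f$ of $xy$.

Suppose that $f$ is a position of $x$. Then $d(q,f)$ is the same in both sentences. Hence $s'$ is $O(1)$-close to a position of $z$ at or before $s$, with a bound that does not depend on $R$. But $z$ is normal, so this distance is at least $R$. We choose $R$ larger than that bound, which excludes this case.

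Thus $f$ is a position of $y$. The start of $x$ is $O(1)$-close to $s'$, and hence to $q$. Its distance from $q$ is the same in both sentences, so it is $O(1)$-close to $f$. The proof with left and right exchanged is the same. ■

In the situation of Lemma 12, call a position of $g$ *exceptional* if it is $\delta$-close to the start of $y$, or does not exit $g$ at any position of $y$. By Lemmas 11 and 12 there is an integer $E=O(1)$, with $E>\delta$, such that:

$(*)$ *If $\|y\|\le\delta'$, any two exceptional positions of $g$ are fewer than $E$ letters apart.*

### 5.3 Compressible Representatives

We now show that every compressible string in $Sub(L)$ is congruent to a compressible string with no long phrases. We need only the existence of this string, not an algorithm to find it. Fix $m$, and put
$$M=(2m+1)E,\qquad J_0=\mu(M+\delta),\qquad J=2J_0+M.$$
All three numbers are $O(m)$.

**Definition 15 (Frame)** *Let $1\le h\le m$. An $h$-frame of $u\in Sub(L)$ is a factorisation $u=y_0g_1y_1\cdots g_ky_k$, with $k\ge0$, into gaps $y_i$ of length at most $J$ and normal blocks $g_i$ of length $M$, subject to the following condition. Call the positions of a block that are at least $hE$ letters from both of its ends its $h$-middle. Then no position in the $h$-middle of a block is $\delta$-close to a position of $u$ that is not inside that block.*

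For $h<m$, an $h$-frame is also an $(h+1)$-frame. Every middle contains two positions that are $E$ letters apart.

**Lemma 16** *If $u$ has an $h$-frame, then no substring of $u$ of norm at most $\delta'$ contains a block. Every substring $y$ of $u$ satisfies $|y|=O(m\|y\|)$.*

**Proof** If a substring of norm at most $\delta'$ contained a block, then by $(*)$ some position in the middle would exit the block at a position of $u$. The definition forbids this.

Put a nonempty substring $y$ in a context of length at most $\kappa\|y\|$, and choose one position in the middle of each block contained in $y$. Each chosen position exits its block at one of the at most $\kappa\|y\|$ positions that do not belong to $y$. If three shared an exit, the outer two would be $2\mu\delta$-close and would enclose a block. So $y$ contains at most $2\kappa\|y\|$ blocks, and $|y|\le(2\kappa\|y\|+2)(M+J)$. ■

**Lemma 17** *Let $u$ and $v$ have $h$-frames, with $h<m$ and $uv\in Sub(L)$. There are a prefix $u_1$ of $u$, a suffix $v_2$ of $v$, and a string $z$ of length $O(m^2)$ such that $u_1zv_2$ is congruent to $uv$ and has an $(h+1)$-frame.*

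**Proof** In $uv$, let $i$ be the leftmost position of $u$ that is $\delta'$-close to a position of $v$. Let $j$ be the rightmost position of $v$ that is $\delta'$-close to a position of $u$. Both exist, since the junction belongs to both strings.

Let $u_1$ be the longest prefix of $u$ that ends at the end of a block and strictly before $i$, or $\lambda$ if there is none. Define the suffix $v_2$ symmetrically from $j$. Write $u=u_1u_2$ and $v=v_1v_2$, and put $z=\mathrm{nf}(u_2v_1)$. Clearly $u_1zv_2\equiv uv$.

*The length of $z$.* We have $|z|\le d(i,j)+2(M+J)$. Choose a position $j_1$ of $v$ with $d(i,j_1)\le\delta'$, and a position $i_1$ of $u$ with $d(i_1,j)\le\delta'$. Then $i\le i_1$ and $j_1\le j$.

If some block lies between $i$ and $i_1$, take the last such block and apply $(*)$ to the substring from $i$ to $j_1$. Some position $i_2$ in the middle of this block exits it at a position $j_2\le j_1$. By the frame condition, $j_2$ belongs to $v$. If there is no such block, put $i_2=i$ and $j_2=j_1$.

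In both cases $i_1-i_2\le2M+J$ and $d(i_2,j_2)\le\delta'$. The chain $j_2,i_2,i_1,j$ gives $d(j_2,j)=O(m)$. Lemma 16, applied to $v$, then gives $j-j_1\le j-j_2=O(m^2)$. Hence $d(i,j)$ and $|z|$ are $O(m^2)$.

*The old blocks.* Suppose that $u_1\ne\lambda$. All its positions precede $i$, so none is $\delta'$-close to a position of $v$. Lemma 14 therefore yields the following.

$(**)$ *A position of $u_1$ that is $\delta$-close to a position of $z$ in $u_1zv_2$ is $\delta'$-close to a position of $u_2$ in $u$.*

Let $p$ be in the $(h+1)$-middle of a block $g$ of $u_1$. Suppose that it is $\delta$-close to a position $q$ of $u_1zv_2$ that is not inside $g$. The frame of $u$ excludes that $q$ belongs to $u_1$, and the choice of $i$ excludes that it belongs to $v_2$. So $q$ belongs to $z$, and by $(**)$ the position $p$ is $\delta'$-close to some position $q'$ of $u_2$.

Apply $(*)$ to $u[p:q']$ and the part of $g$ to the right of $p$. Since $p$ is exceptional, $p+E$ is not. Thus $p+E$ exits at a position other than $p$, and hence at a position of $u$ at or beyond the end of $g$. This is impossible, because $p+E$ is in the $h$-middle of $g$. The blocks of $v_2$ are treated symmetrically.

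*The new blocks.* Suppose that a position $s$ of $z$ is $\delta$-close to a position $t$ of $u_1$. Then $t$ is at most $M$ letters from the start of $z$. This is trivial if $u_1=\lambda$. Otherwise it follows from $(**)$ and Lemma 16, since $u_1$ ends with a block. By Lemma 11, $s$ is at most $J_0$ letters from the start of $z$. The symmetric statement holds for $v_2$.

If $|z|\le J$, make $z$ a single gap. Otherwise divide it into a gap of length $J_0$, a sequence of blocks separated by empty gaps, and a final gap of length between $J_0$ and $J_0+M$.

A position in the middle of a new block is more than $J_0$ letters from both ends of $z$, so it is not $\delta$-close to any position of $u_1$ or $v_2$. Since $z$ is normal and $E>\delta$, the only positions of $z$ to which it is $\delta$-close are inside its own block. We therefore have an $(h+1)$-frame. ■

**Lemma 18** *If $x\in Sub(L)$ has a program of size $m$, then $x$ is congruent to a nonempty string that has a program of size polynomial in $n,\tau,m$, and in which every phrase has length $O(m)$.*

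**Proof** A single letter has a $1$-frame with no blocks. Apply Lemma 17 along the program, which has height at most $m$. For each non-terminal this gives a congruent string that has a frame and is no longer than the original. It is defined by two cuts of earlier strings and $O(m^2)$ explicit letters. Now (F2) gives the bound on the program, and Lemma 16 the bound on phrases. ■

### 5.4 Computing Normal Forms

**Lemma 19** *Given a program for a nonempty string $x$ over $\Sigma\cup\{\#\}$ and a number $K$, one can construct a grammar for a subset of $\{y:xy\in L^\circ\}$, in time polynomial in $n$, $K$ and the size of the program. If $x$ contains no phrase longer than $K$, the grammar generates the whole set. The same holds for $\{y:yx\in L^\circ\}$.*

**Proof** Let $\Delta$ be the set of sequences $A_1\cdots A_k$ of non-terminals of $G^\circ$ for which $x=x_1\cdots x_k$, with $A_i\overset{*}{\Rightarrow}x_i$ and $|x_i|\le K$.

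We first build a grammar for $\Delta$. For a non-terminal $X$ of the program and $0\le a,b\le K$, the symbol $(X,a,b)$ generates the corresponding sequences for the string of $X$ with $a$ letters removed on the left and $b$ on the right. We create this symbol only if the string has at least $a+b$ letters. The cases in which nothing remains, or $X$ produces a letter, are immediate.

Suppose that $X\to YZ$. If the remaining string lies within $Y$ or within $Z$, we pass to the appropriate symbol for that non-terminal. Otherwise we use the productions
$$(X,a,b)\to(Y,a,0)(Z,0,b),\qquad (X,a,b)\to(Y,a,b')\,A\,(Z,a',b).$$
In the second kind, $a',b'\ge1$ and $a'+b'\le K$, and $A$ must derive the last $b'$ letters of $Y$ followed by the first $a'$ letters of $Z$. This is checked by ordinary parsing.

Next consider a finite transducer whose states are the non-terminals of $G^\circ$, starting in $S^\circ$. In state $A$, for a production $A\to BC$, it may read $B$ and move to $C$, or write $C$ and move to $B$. It stops by reading its current state.

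If it reads $A_1\cdots A_k$ and writes the reversal of $\gamma$, then $S^\circ\overset{*}{\Rightarrow}A_1\cdots A_k\gamma$. Conversely, in a derivation tree of $xy$, the path to the last letter of $x$ gives such a run, in which the $A_i$ divide $x$ into phrases and $\gamma$ derives $y$.

We therefore apply the transducer to $\Delta$, reverse the result, and add the productions of $G^\circ$. These are polynomial constructions. The other quotient is symmetric. ■

The next lemma passes from a string to its least context, and then back to the least string in that context.

**Lemma 20** *There is a procedure that takes a program for $x\in\Sigma^+$ and a number $K$, and runs in time polynomial in $n$, $\tau$, $K$ and the size of the program. It reports failure if $x\notin Sub(L)$. If $x\in Sub(L)$ contains no phrase longer than $K$, it returns programs for the least context of $x$ and for $\mathrm{nf}(x)$.*

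**Proof** The set $\{y:xy\in L^\circ\}$ consists of the strings $r\#l$ for which $(l,r)$ is a context of $x$. Apply Lemma 19, and report failure if the resulting grammar generates nothing. Otherwise use (F4) to find its least string $r\#l$. Under the hypothesis on $x$, this gives the least context.

Every phrase in $r\#l$ has length at most $n\tau+1$. A phrase without $\#$ is normal, and so has length at most $\tau$. A phrase with $\#$ has the form $r_2\#l_1$, where $r=r_1r_2$, $l=l_1l_2$, and $(l_1,r_2)$ is a context of some $w(A)$. Then $l_2xr_1\equiv w(A)$, and Lemma 13 gives $|l_1r_2|\le n\tau$.

A second use of Lemma 19 thus gives a grammar for $\{y:yr\#l\in L^\circ\}$. By substitutability, the nonempty strings of this set are exactly those congruent to $x$. We obtain $\mathrm{nf}(x)$ by (F4). ■

Combining Lemmas 18 and 20 gives the bound that we need.

**Corollary 21** *If $x\in Sub(L)$ has a program of size $m$, then $\mathrm{nf}(x)$ has a program of size polynomial in $n$, $\tau$ and $m$.*

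It remains to multiply two normal forms.

**Lemma 22** *Given programs for normal strings $u,v\in Sub(L)$, one can compute a program for a nonempty string $x\equiv uv$, in time polynomial in $n$, $\tau$ and their sizes, such that if $uv\in Sub(L)$, every phrase in $x$ has length $O(1)$.*

**Proof** We first show how to decide, given $i$ and $A$, whether there is a $j$ for which $u[i:]v[:j]$ is nonempty and congruent to $w(A)$, and how to find one. The case $j=0$ requires $|u[i:]|\le\tau$, and is settled by parsing $l_Au[i:]r_A$.

For $j>0$, consider the nonempty strings $z$ with $zr_A\#l_Au[i:]\in L^\circ$. If there are any, they are the nonempty members of one congruence class. Since prefixes of $v$ are normal, it suffices to test whether the least such $z$ is a prefix of $v$.

We can compute this least string by Lemma 19 and (F4), because the phrases in $r_A\#l_Au[i:]$ have length $O(1)$. Indeed, suppose that a phrase meets $u[i:]$ in a nonempty string $g$. If the phrase is derived from $B\in V$, surrounding it by $(l_B,r_B)$ gives $g$ a context of length at most $2n\tau$. If it is $r'\#l_Ag$, derived from $\bar B$, then $g$ has the context $(l_A,w(B)r')$. In both cases $|g|=\|g\|=O(1)$, by Lemma 11.

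Call a position $p$ of $u$ *active* if the test succeeds for some $A$ and some $i$ with $|i-p|\le\tau$. The position $|u|$ is active, since the last letter of $u$ is a phrase. If $0$ is active, put $p=0$. Otherwise bisect between an inactive position and a later active one, until we find an active $p$ for which $p-1$ is inactive. With $i,j,A$ witnessing that $p$ is active, return
$$x=u[:i]\,w(A)\,v[j:].$$

Suppose that $uv\in Sub(L)$. Consider a phrase in $x$, and let $f_1$ and $f_2$ be its parts in $u[:i]$ and $v[j:]$. If either has length $O(1)$, then the other is a normal string with a context of length $O(1)$, and so also has length $O(1)$.

It therefore suffices to exclude the case in which $f_2\ne\lambda$ and $|f_1|>E+\tau$. In that case the substring $y=f_1u[i:]v[:j]f_2$ of $uv$ has norm at most $\tau$. The position $p-1$ belongs to its normal prefix $g=f_1u[i:]$, and is at least $E$ letters from the start of $y$. By $(*)$ it is not exceptional, so it exits $g$ at a position of $v$. This makes $p-1$ active, a contradiction. ■

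**Proof of Theorem 10** Discard the unused non-terminals of the program, and compute normal forms for the others from the bottom up. For a letter, use Lemma 20. For a production $X\to YZ$, apply Lemma 22 to the normal forms already found, and then Lemma 20 with $K=O(1)$. The procedure fails exactly when the string of $X$ is not in $Sub(L)$, and then $x\notin Sub(L)$.

After each successful step, recompress the normal form using (F3). By Corollary 21, the sizes of all stored programs are bounded by a single polynomial in $n,\tau,m$. Each of the at most $m$ steps therefore takes polynomial time. Finally, $x\in L$ if and only if its least context is $(\lambda,\lambda)$. ■

## 6. Decision Problems for Substitutable Languages

Theorem 10 decides whether two nonempty compressed strings are congruent: either both lie outside $Sub(L)$, or they have the same normal form. Combined with the characteristic set of Clark and Eyraud, it also decides whether an arbitrary grammar overgenerates.

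**Corollary 23** *Given $G$ and any context-free grammar $G'$, one can decide whether the language of $G'$ is contained in $L$, in time polynomial in $n$, $\tau$ and the size of $G'$. The bound does not depend on the thickness of $G'$.*

**Proof** After dealing with the empty string and the empty language, put $G'$ in Chomsky normal form with no useless symbols. For each of its productions $A\to\gamma$, test whether $l_Aw(\gamma)r_A\in L$, where these strings are defined with respect to $G'$. Programs for them can be found in polynomial time, as in (F4).

The tests are clearly necessary. If all succeed, then $w(\gamma)\equiv w(A)$ for every production. By induction, every string generated by $G'$ is then congruent to its least string, which is in $L$. ■

Unlike Theorem 5, Theorem 10 cannot be freed from the thickness unless P = NP.

**Proposition 24** *Given a grammar for a substitutable language $L$ and a program for $x$, it is NP-hard to decide whether $x\in Sub(L)$, even when $L$ is finite.*

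**Proof** Let $e_1,\dots,e_k$ and $t$ be an instance of Subset Sum, with positive integers in binary. Take the productions
$$S\to dA_k,\qquad A_0\to c,\qquad A_i\to A_{i-1}0_i\mid a^{e_i}A_{i-1}1_i\quad(1\le i\le k),$$
implementing the powers by programs. Give $a$ weight $1$, give $1_i$ weight $-e_i$, and give all other letters weight $0$. Then $L$ consists of the strings of total weight $0$ in
$$R=da^*c\{0_1,1_1\}\cdots\{0_k,1_k\}.$$

The language $R$ is substitutable. Two nonempty strings with a common context fill the same places among $d,c,1,\dots,k$, and these places determine their contexts in $R$. Two strings with a common context in $L$ also have equal weight, so $L$ is substitutable too. Finally, $da^tc\in Sub(L)$ if and only if some subset of the $e_i$ sums to $t$. ■

## 7. Discussion

The two theorems use substitutability in different ways. In learning, it allows the places where two sentences diverge to stand in for constituent boundaries. In recognition, it allows a string to be exchanged for one of its contexts without losing its congruence class.

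### 7.1 Related Work

Thickness goes back to Wakatsuki and Tomita (1993). Yoshinaka (2008) gives data bounds polynomial in size and thickness for $k,l$-substitutable languages, and Eyraud et al. (2016) discuss this criterion and an alternative based on structurally complete sets. Both allow data exponential in the size of the grammar. Theorem 5 keeps the size of the grammar as the only parameter, and requires the learner to run in time polynomial in the compressed input.

The productions of $H$, their soundness, and the use of least strings and short contexts come from Clark and Eyraud (2007). Cutting sentences where they diverge is close in spirit to the segmentation method of Harris (1955). Extracting common prefixes and suffixes from a grammar is familiar from the normalisation of transducers, where periodic insertions are also a source of difficulty (Laurence et al., 2011; Luttenberger et al., 2018). In our setting Lemma 6 lets us attach such insertions to single letters.

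The closest antecedents of Theorem 10 concern groups. Lohrey (2006) showed that the compressed word problem of a free group is solvable in polynomial time, and is P-complete from rank two. Holt et al. (2019) compute compressed length-lexicographic normal forms in every fixed hyperbolic group. We borrow from this work the use of cuts and of bisection to locate a cancellation. The idea of reading distances from a derivation tree is due to Muller and Schupp (1983).

For a group with context-free word problem, the nonempty strings representing the identity form a substitutable language. Theorem 10 therefore includes these groups, and its membership problem can be P-complete for a fixed language. It does not cover all hyperbolic groups. On the other hand, it needs no inverses, it is uniform in the grammar, and it applies when a single letter can halve a norm, as in Example 2, which cannot happen for long elements of a group.

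Kanazawa and Kappé (2018), extending Autebert and Boasson (1992), prove that congruence and equivalence are decidable for the larger class of Clark-congruential grammars. They also use the fact that constituents within irreducible strings are short, but do not consider compressed input. The reduction of an inclusion problem to compressed word problems, used in Corollary 23, appears for cancellative monoids in Bertoni et al. (2011).

One question remains open. Proposition 24 concerns substrings, and we do not know whether membership alone can be decided in time polynomial in $n$ and $m$. By the proof of Corollary 23, that would give a polynomial equivalence test for substitutable grammars of any thickness.
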